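# Online Bilateral Trade with Informative Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that posts one price and hears only who accepts cannot learn to maximize the gain from trade once valuations are correlated or change over time. We show that the delays with which acceptances arrive can remove this impossibility, and we determine exactly when they do. Sublinear regret is attainable if and only if, at every price, either one side's delays identify the distribution of its accepting valuations, or both sides' delays identify the mean. Under this condition and bounded variation of the delay laws, a single algorithm that is told only the horizon has sublinear regret against every adaptive smooth adversary. A geometric delay on one side is enough, provided its unknown rate is strictly monotone in the valuation. For bounded delays and oblivious adversaries, we prove a dichotomy over all delay laws of bounded variation: the regret is either linear or $\widetilde O(T^{4/5})$. When the delay laws are unknown, the exponent $4/5$ is optimal.

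## 1 Introduction

Marketplaces for rides, labor and used goods repeatedly propose a price to a seller and a buyer whose valuations they never see. Cesa-Bianchi et al. (2024a) showed that such a platform can achieve regret $\widetilde O(T^{2/3})$ from accept/reject answers if valuations have bounded densities, are i.i.d. over time, and are independent across the two sides.

The last two assumptions are restrictive. The quality of an item moves both valuations, and market conditions drift. Dropping either assumption makes the regret linear (Cesa-Bianchi et al., 2024a;b), because markets with different optimal prices can produce identical answers at every price.

Anonymous (2026) introduced a model in which only acceptances are reported, after random delays that may depend on the valuations. That work retains both assumptions and treats the dependence as a bias to be waited out. It proves regret $\widetilde O(T^{2/3}+\text{mean delay})$ and leaves non-stationary and adversarial valuations open.

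We use the dependence as a measurement. A delay is a noisy signal of a valuation. Its law is unknown, but by moving the price the platform changes who responds, and this calibrates the signal. Our contributions are the following.

- **An exact characterization.** We give a necessary and sufficient condition on the delay laws for sublinear regret with one price (Theorems 1 and 3). The condition is the same for i.i.d. correlated valuations and for adaptive smooth adversaries.
- **One algorithm for unknown delay laws.** It achieves sublinear regret for all laws of bounded variation that meet the condition. We also give a version for delays that depend on the agent's surplus, and hence on the price (Theorem 4).
- **The optimal rate.** When finitely many features of the delay encode the valuation in expectation, the minimax regret against oblivious adversaries is $\widetilde\Theta(T^{4/5})$ (Theorems 2 and 5). For bounded delays, the upper bound covers every learnable pair of laws of bounded variation.

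### 1.1 Related Work

**Online bilateral trade.** Earlier ways around the linear lower bound change the mechanism or ask for more disclosure. Two prices per round give regret $\widetilde\Theta(T^{3/4})$ against smooth adversaries (Cesa-Bianchi et al., 2024b). Global budget balance gives the same rate without smoothness (Bernasconi et al., 2024; Chen et al., 2025). Observing one valuation exactly improves this to $\widetilde\Theta(T^{2/3})$ (Jin, 2026). We keep a single price and observe no valuation.

**Delays and response times.** Tang et al. (2024) and Schlisselberg et al. (2025) study bandits with a known relation between payoff and delay. Alós-Ferrer et al. (2021) and Benkert et al. (2024) study what response times identify about preferences. Echenique et al. (2026) estimate heterogeneous preferences in a drift-diffusion model. Our problem involves two correlated agents, unknown nonparametric delay laws, and costly exploration.

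**Techniques.** Completeness is the identification condition of Newey & Powell (2003), and our decoders are analogous to the bridge functions of Miao et al. (2018). Responding to calibrated forecasts of signals is due to Perchet (2010). Interleaving learners to absorb a lag is due to Weinberger & Ordentlich (2002). Our audits trade sample size against precision as in Levin's work-investment strategy (see Goldreich, 2014). Their analysis uses the eluder argument of Russo & Van Roy (2013).

## 2 Model

In round $t\in[T]$, an adversary chooses a density $f_t\le M$ on $[0,1]^2$, from which the valuations $(S_t,B_t)$ are drawn. The learner simultaneously posts $P_t\in[0,1]$. The seller accepts if $S_t\le P_t$, and the buyer accepts if $B_t\ge P_t$.

An *adaptive* adversary may use all valuations, delays and learner randomness of earlier rounds. An *oblivious* adversary fixes $f_1,\dots,f_T$ in advance.

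**Delayed Acceptance-Only Feedback.** Fix kernels $Q=(Q_s,Q_b)$ from $[0,1]$ to $\{0,1,2,\dots\}$. Given the valuations, the delays $D^s_t\sim Q_s(\cdot|S_t)$ and $D_t^b\sim Q_b(\cdot|B_t)$ are drawn independently. An acceptance with delay $D$ arrives at the end of round $t+D$, labeled with its round and side. Rejections are never reported.

**Gain from Trade and Regret.** For a bounded function $f$, put
$$g_f(p)=\iint (b-s)\,\mathbb 1\{s\le p\le b\}\,f(s,b)\,ds\,db .$$
If $|f|\le M$, then $g_f$ is $2M$-Lipschitz. The regret is
$$R_T=\max_{p\in[0,1]}\mathbb E\sum_{t=1}^T\big(g_{f_t}(p)-g_{f_t}(P_t)\big).$$

**Regular Kernels.** We call $Q$ *regular* if the functions $Q_s(j|\cdot)$ and $Q_b(j|\cdot)$ have total variation bounded uniformly in $j$. Stochastically monotone kernels are regular with bound $2$.

**Revealing Kernels.** Let $\mathcal U$ be the linear span of the functions $Q_s(j|\cdot)$, and let $\mathcal V$ be that of the functions $Q_b(j|\cdot)$. For $p\in(0,1)$, let $\mathcal U_p$ be the closure of $\mathcal U$ in $L^1[0,p]$, and let $\mathcal V_p$ be the closure of $\mathcal V$ in $L^1[p,1]$. Both contain the constants, since the delay probabilities sum to one.

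The seller is *complete at $p$* if $\mathcal U_p=L^1[0,p]$. The seller is *mean-revealing at $p$* if $\mathcal U_p$ contains the identity function. The same terms apply to the buyer, using $\mathcal V_p$. In words, the delay distribution within a group of accepting agents determines their valuation distribution, or their mean valuation, respectively.

**Definition 1.** $Q$ is *revealing* if at every $p\in(0,1)$ at least one side is complete or both sides are mean-revealing.

## 3 Lower Bounds

If Definition 1 fails at even one price, some perturbation of the valuation density is invisible at all prices and still changes the optimum. This generalizes the indistinguishable instances of Cesa-Bianchi et al. (2024a).

**Theorem 1.** *Suppose $Q$ is not revealing. There are $c>0$ and two i.i.d. instances with densities at most $2$ such that every learner, even one that knows $Q$, has $R_T\ge cT$ on one of them.*

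Revealing kernels must still be learned. Our second construction has two statistics of the buyer's delay. One is unbiased for the valuation. The other has a bias that oscillates with amplitude and period of order $\varepsilon$.

A posted price exposes only an integral of this bias, which has order $\varepsilon^2$. Telling the statistics apart therefore takes order $\varepsilon^{-4}$ costly rounds. Correlation between the valuations makes a wrong choice cost order $\varepsilon$ per round.

**Theorem 2.** *There is a universal $c>0$ such that, for every $T$, there are two i.i.d. instances on one of which any given learner has $R_T\ge cT^{4/5}$. Both have densities at most $8$ and revealing, stochastically monotone kernels supported on $\{0,1,2\}$.*

## 4 Online Bilateral Trade with General Revealing Delays

A *market* is a pair $(f,Q)$. Its *profile* lists the probabilities of the events
$$E^s_i(q)=\{S\le q,\ D^s=i\},\qquad E^b_j(q)=\{B\ge q,\ D^b=j\},\qquad E_i^s(q)\cap E^b_j(q)$$
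for all $i,j,q$. Let $\Sigma_n(f,Q)$ be the finite vector of entries with $i,j\le n$ and $q\in\{1/n,\dots,1\}$. It is linear in $f$. Each of its events is resolved $n$ rounds after $q$ is posted, so silence causes no ambiguity.

**Algorithm 1: Forecast-and-Fit** (resolution $n$)

In each round $t$:

1. Obtain a forecast $z_t$ from copy $t \bmod (n+1)$ of the forecaster in Stage II.
2. Independently, *probe* each price $k/n$, $k\in[n]$, with probability $n^{-2}$. With the remaining probability $1-1/n$, post the price $p_n(z_t)$ of Stage I.
3. At the end of round $t+n$, return a vector $X_t$ to that copy. It is indexed like $\Sigma_n$. An entry equals $n^2$ if its price was probed and its event occurred, and equals $0$ otherwise.

**Stage I: Fitting a market to a forecast.** The central fact is that the profile determines the gain from trade.

**Lemma 1 (Identification).** *Let $Q$ be revealing and let $f,f'$ be bounded densities. If $(f,Q)$ and $(f',Q)$ have the same profile, then $g_f=g_{f'}$.*

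For $m\in\mathbb N$, let $\mathcal M_m$ be the set of markets whose density and kernel variations are at most $m$. Given $z$, take the smallest $m$ for which some $(f',Q')\in\mathcal M_m$ satisfies $\|\Sigma_n(f',Q')-z\|_\infty\le1/n$. Let $p_n(z)$ maximize $g_{f'}$ for one such market. If there is none, set $p_n(z)=0$.

**Lemma 2 (Stability).** *Fix a revealing $Q$ and $m\in\mathbb N$. Let $\omega_n$ be the supremum of $\|g_f-g_{f'}\|_\infty$ over densities $f\le m$ and markets $(f',Q')\in\mathcal M_m$ with*
$$\|\Sigma_n(f,Q)-\Sigma_n(f',Q')\|_\infty\le 2/n .$$
*Then $\omega_n\to0$. The same holds with $\mathcal M_m$ replaced by $\{(f',Q):f'\le m\}$.*

**Stage II: Calibrated forecasting.** We use the following theorem (Foster & Vohra, 1998; Mannor & Stoltz, 2010, Sections 3 and 4.1). For every finite set $\mathcal X$ of vectors and every $\eta>0$, there are a finite set $Z$, an integer $N_0$ and a randomized forecaster with values in $Z$ such that
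$$\mathbb E\sum_{z\in Z}\Big\|\sum_{t\le N:\,z_t=z}(X_t-z)\Big\|_\infty\le\eta N\qquad\text{for all }N\ge N_0. \tag{1}$$
This holds whenever each $X_t\in\mathcal X$ is conditionally independent of $z_t$ given the past. The cited forecasts are distributions on $\mathcal X$, and (1) follows by taking their means. We use $\eta=n^{-2}$.

Let $N_z$ count the rounds with $z_t=z$, and let $\bar f_z$ be the average of $f_t$ over those rounds.

**Lemma 3 (Forecast accuracy).** *There is $T_0(n)$, depending only on $n$, such that for $T\ge T_0(n)$,*
$$\mathbb E\sum_z N_z\|\Sigma_n(\bar f_z,Q)-z\|_\infty\le 2T/n^2 .$$

We run Algorithm 1 with the largest $n\le T$ such that $T_0(n)\le T$, or with $n=1$ if there is none.

**Theorem 3.** *For every regular revealing $Q$ and every $M$, Algorithm 1 has $R_T=o(T)$, uniformly over adaptive adversaries. If $Q$ is known, a variant achieves this without regularity. Hence, for every $Q$ and every $M\ge2$, sublinear minimax regret is attainable if and only if $Q$ is revealing.*

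**Corollary 1.** *Suppose that on one side $\Pr(D\ge j\mid v)=(1-h(v))^j$ for an unknown strictly monotone $h:[0,1]\to(0,1]$. Let the other side have any regular kernel, for instance zero delay. Then Algorithm 1 has sublinear regret. This remains true if an independent integer latency of unknown law is added to $D$.*

**Surplus-dependent delays.** Response-time models usually tie speed to the surplus from accepting. Suppose therefore that accepting agents have $D^s\sim Q_s(\cdot|P-S)$ and $D^b\sim Q_b(\cdot|B-P)$. Define profiles by the same events. In $\mathcal M_m$, also require $\int_0^1\mathbb E[D|x]\,dx\le m$ on both sides.

**Theorem 4.** *In this model, suppose $Q$ is regular, both integrals are finite, and $\mathcal U$ or $\mathcal V$ is dense in $L^1[0,1]$. Then Algorithm 1 has $R_T=o(T)$, uniformly over adaptive adversaries.*

## 5 Online Bilateral Trade with Decodable Delays

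We return to valuation-dependent delays and take the adversary to be oblivious. Fix a feature map $\phi:\{0,1,\dots\}\to[-1,1]^d$, and for either side write $\bar\phi(v)=\mathbb E[\phi(D)\mid v]$. We assume the following on each side, with $H,\mu\ge1$:

1. Each coordinate of $\bar\phi$ has total variation at most $\Gamma$.
2. $\mathbb E[D\mid v]\le\mu$ for all $v$.
3. Some *decoder* $\theta^\star$ with $\|\theta^\star\|_1\le H$ satisfies $|\langle\theta^\star,\bar\phi(v)\rangle-v|\le\zeta$ for almost every $v$.

The learner knows $\phi,H,\mu,\zeta$ and $M$. It knows neither $\bar\phi$ nor $\theta^\star$. For example, a geometric delay with a positive, nonconstant affine rate satisfies these assumptions with $\phi(D)=(1,\mathbb 1\{D=0\})$ and $\zeta=0$.

Set $K=\lceil T^{1/5}\rceil$, which we may assume is at least $3$, and
$$L=K^2,\qquad J=\lceil3\log_2K\rceil+1,\qquad \lambda=\frac1{2JK}.$$
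The grid prices are $q_k=k/K$, and the *cells* are $I_k=[q_{k-1},q_k]$.

For each *level* $j=0,\dots,J-1$, partition $[T]$ into consecutive *windows* of length $2^jL$, the last possibly shorter. The top level has one window. Windows at different levels count as distinct. A window $W$ is *mature at $t$* if $\max W+L<t$.

**Algorithm 2: Multiscale Audits**

Draw an independent uniform cell index $k_W\in[K]$ for every window. In each round $t$:

1. On each side, choose a decoder consistent with all mature windows (Step 2).
2. With probability $1/K$, *audit*: choose a uniform level, take its window $W\ni t$, and post a uniformly chosen endpoint of $I_{k_W}$.
3. Otherwise, post the grid price chosen by copy $t\bmod(L+1)$ of Exp3. Return its decoded reward $L$ rounds later (Step 3).

We describe Steps 1 and 2 for the buyer. For the seller, exchange the two endpoints.

**Step 1: Auditing a cell.** For $t\in W$, set $\xi_t^W=1/\lambda$ if round $t$ audits $W$ at the left endpoint. Set $\xi_t^W=-1/\lambda$ if it audits $W$ at the right endpoint, and $\xi_t^W=0$ otherwise. With $a_t=\mathbb 1\{B_t\ge P_t,\ D_t^b\le L\}$, compute
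$$\widehat x_W=\sum_{t\in W}\xi^W_ta_t\,\phi(D_t^b),\qquad \widehat n_W=\sum_{t\in W}\xi_t^Wa_t .$$
Write $\pi_{t,k}=\Pr(B_t\in I_k)$. At $k=k_W$, these statistics estimate the deterministic quantities
$$x_{W,k}=\sum_{t\in W}\mathbb E\big[\bar\phi(B_t)\mathbb 1\{B_t\in I_k\}\big],\qquad n_{W,k}=\sum_{t\in W}\pi_{t,k}\le MK^4 .$$

**Step 2: Decoder elimination.** Put
$$\Lambda=J+\ln\big(4(d+1)JT^2\big),\qquad \delta=6K^3\Lambda+\mu MK^2,\qquad \tau=2H\delta+MK^3(1+\zeta K).$$
By a fixed rule, choose $\theta_t$ with $\|\theta_t\|_1\le H$ and
$$|\langle\theta_t,\widehat x_W\rangle-q_{k_W}\widehat n_W|\le\tau\qquad\text{for all $W$ mature at $t$}.$$
This is a linear feasibility problem. If it has no solution, set $\theta_t=0$. For the analysis, define
$$C_t=\{u:\ \|u\|_1\le2H,\ \ |\langle u,x_{W,k_W}\rangle|\le3\tau\text{ for all $W$ mature at $t$}\}.$$

**Lemma 4 (Audit accuracy).** *With probability at least $1-1/T$, we have $\theta_t-\theta^\star\in C_t$ for all $t$, on both sides.*

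Let $\rho_k(u)$ be the distance from $0$ to the convex hull of $\{\langle u,\bar\phi(v)\rangle:v\in I_k\}$. Set $\rho_{t,k}=\sup_{u\in C_t}\rho_k(u)$.

The many short windows detect large errors confined to a few cells. The few long windows detect small errors spread over many cells. The next lemma shows that this suffices however the valuations move.

**Lemma 5 (Coverage).** *With $U=\lceil7d\log_2K\rceil$,*
$$\mathbb E\sum_{t,k}\pi_{t,k}\rho_{t,k}\le3\tau K\sqrt U\,(1+2UJ).$$

Let $e_t^b=\iint|\langle\theta_t,\bar\phi(b)\rangle-b|\,f_t(s,b)\,ds\,db$, and define $e_t^s$ analogously. Write
$$\mathcal B=HM\,(d^{3/2}+\Gamma)\,\big(T^{4/5}+\mu T^{3/5}+\zeta T\big).$$
Below, $\widetilde O$ hides powers of $\log(dT)$.

**Lemma 6 (Decoding error).** $\mathbb E\sum_t(e_t^b+e_t^s)=\widetilde O(\mathcal B)$.

**Step 3: Bandit learning with decoded rewards.** The reward assigned to price $q_k$ is
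$$Y_t(k)=\big(\langle\theta_t^b,\phi(D_t^b)\rangle-\langle\theta_t^s,\phi(D_t^s)\rangle\big)\,\mathbb 1\{S_t\le q_k\le B_t,\ D_t^s\le L,\ D_t^b\le L\}.$$
It lies in $[-2H,2H]$. If $q_k$ is posted, it is observed by the end of round $t+L$. Each Exp3 copy rescales the rewards to $[0,1]$ and is tuned for $K^3$ rounds.

**Theorem 5.** *Against every oblivious adversary, Algorithm 2 has*
$$R_T=\widetilde O\Big(HM\,(d^{3/2}+\Gamma)\,\big(T^{4/5}+\mu T^{3/5}+\zeta T\big)\Big).$$

The instances of Theorem 2 satisfy our assumptions with $\phi(D)=(\mathbb 1\{D=j\})_{j\le2}$, $H=11$, $\Gamma=1$, $\mu=2$, $\zeta=0$ and $M=8$. The minimax regret of this class is therefore $\widetilde\Theta(T^{4/5})$. If the decoders of those instances were known, Exp3 on $T^{1/3}$ prices would achieve $\widetilde O(T^{2/3})$.

**Corollary 2.** *Let $M\ge 2$, and let $Q$ be regular with bounded delays. If $Q$ is not revealing, the minimax regret is $\Theta(T)$. If it is revealing, one algorithm that is told only $T$ has regret $\widetilde O(T^{4/5})$ against oblivious adversaries, with constants depending on $Q$ and $M$.*

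## 6 Conclusion and Discussion

Valuation-dependent delays can replace both independence and stationarity in single-price bilateral trade, and Definition 1 says exactly when. The delay laws need not be known. In the decodable setting, learning them raises the regret exponent from at most $2/3$ to $4/5$.

**Future Directions.** Theorems 3 and 4 provide no explicit rate, and Algorithm 1 is not computationally efficient. Theorem 5 relies on obliviousness, since an adaptive adversary could empty the cell under audit. The optimal adaptive rate remains open. We have also assumed that agents do not choose their delays strategically.

## A Omitted Proofs

In both lower bounds we strengthen the learner by immediately revealing each side's *outcome*, which is either a rejection or the delay of the acceptance.

### A.1 Proof of Theorem 1

Suppose Definition 1 fails at $p$. The reflection $(s,b,q)\mapsto(1-b,1-s,1-q)$ exchanges the two sides and preserves the gain from trade. We may thus assume that, at $p$, the seller is not complete and the buyer is not mean-revealing.

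By Hahn–Banach, there is a nonzero $\alpha\in L^\infty[0,p]$ annihilating $\mathcal U_p$. There is also $\beta\in L^\infty[p,1]$ annihilating $\mathcal V_p$ with $\int b\beta(b)\,db\ne0$. In particular, $\int\alpha=\int\beta=0$. Extend both by zero, and scale them so that $\psi(s,b)=\alpha(s)\beta(b)$ satisfies $|\psi|\le1$.

*The perturbation is invisible.* Given the valuations, the two outcomes are independent. At a price $q\le p$, every buyer in $[p,1]$ accepts, so the probability of each buyer outcome integrates to zero against $\beta$. At a price $q\ge p$, the same holds for the seller and $\alpha$. Hence adding a multiple of $\psi$ to a density changes no joint outcome law.

*The perturbation moves the optimum.* For $q\le p$,
$$g_\psi(q)=\int_0^q\alpha(s)\,ds\cdot\int b\beta(b)\,db .$$
Thus $g_\psi(p)=0$, while $g_\psi(p')\neq0$ for some $p'\in(0,p)$. By continuity, there are disjoint closed intervals $W_1,W_2\subset(0,1)$ around these two points with
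$$\gamma:=\min_{W_1}g_\psi-\max_{W_2}g_\psi>0.$$

Let $F=\mathbb 1\{s\le b\}\,(1+c_1\mathbb 1_{W_1\times W_1}+c_2\mathbb 1_{W_2\times W_2})$. The first term contributes $q(1-q)/2\le1/8$ to $g_F(q)$. The term with $c_i$ contributes $c_i$ times a continuous function that is positive inside $W_i$ and zero elsewhere. Choose $c_i>0$ so that $\max_{W_i}g_F=1$. Then $g_F\le1$ everywhere.

Take $\kappa=2/(\|F\|_\infty+1)$ and set
$$f_\pm=\kappa(F\pm\psi)+2\Big(1-\kappa\iint F\Big)\mathbb 1\{s>b\}.$$
These are densities bounded by $2$. Evaluating $g_{f_+}$ and $g_{f_-}$ at the maximizers of $g_F$ in $W_1$ and $W_2$, respectively, gives
$$\max g_{f_+}+\max g_{f_-}\ge\kappa(2+\gamma).$$
On the other hand, $g_{f_+}+g_{f_-}\le2\kappa$ pointwise. The learner's prices have the same law in both instances, so the two regrets sum to at least $\kappa\gamma T$. ∎

### A.2 Proof of Theorem 2

*Base market.* Let $f_S=5/2$ on $E=[0,0.2]\cup[0.4,0.6]$. Let $f_B=3$ on $[0.2,0.4]$ and $f_B=1$ on $[0.6,1]$. Both vanish elsewhere.

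The gain $g_0$ of the product density increases on $[0,0.2]$ and $[0.4,0.6]$, and decreases on the other two intervals. Direct calculation gives
$$g_0(0.2)=g_0(0.6)=0.2,\qquad g_0(0.7)=0.165.$$

*Perturbations.* Let $n=\lceil T^{1/5}\rceil$, $\varepsilon=1/(100n)$ and $\mathcal J=[0.7,0.9]$. Define, on $\mathcal J$,
$$w(b)=\tfrac12\big[\cos(10\pi n(b-0.7))-\cos(20\pi n(b-0.7))\big],\qquad \ell(b)=75(b-0.8),$$
and set both functions to zero elsewhere. The function $w$ is continuous and even about $0.8$. It satisfies $|w|\le1$, $2\varepsilon|w'|\le1$ and $|\int_q^1w|\le3\varepsilon$ for all $q$. Moreover,
$$\int w=\int bw=\int\ell=\int w\ell=0,\qquad\int w^2=\int b\ell=\tfrac1{20}. \tag{2}$$

Let $\alpha$ be the residual of $\mathbb 1_{[0,0.2]}$ after projection onto the affine functions in $L^2(E)$. Scale it so that $\|\alpha\|_\infty=1$, and extend it by zero. Then $\int\alpha=\int s\alpha=0$, and $a:=\int_0^{0.2}\alpha$ is a positive universal constant.

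*Instances.* For $\sigma=\pm1$, let
$$f_\sigma(s,b)=f_S(s)f_B(b)+\alpha(s)\big(w(b)+\sigma\varepsilon\ell(b)\big).$$
These are densities bounded by $8$. The seller's delay is $0$ with probability $3/4-s/2$, and is $1$ otherwise. The buyer's delay lies in $\{0,1,2\}$, with
$$G_i^\sigma(b):=\Pr(D^b\le i\mid b)=\frac{2+3i+b+\varepsilon(2i-1-\sigma)w(b)}8,\qquad i=0,1 .$$
Each $G_i^\sigma$ is nondecreasing, and each of the three delays has probability at least $1/4$.

For $\sigma=-1$ we have $b=8G_0^\sigma-2$, and for $\sigma=1$ we have $b=8G_1^\sigma-5$. In terms of the indicators of the three delays, the buyer's decoders are $(6,-2,-2)$ and $(3,3,-5)$. The seller's decoder is $(-\frac12,\frac32,0)$. Both pairs of kernels are therefore revealing.

*Information.* At a price $q\le0.7$, all buyers in $\mathcal J$ accept. By (2), neither $\int_{\mathcal J}G_i^\sigma$ nor
$$\int_{\mathcal J} G_i^\sigma\,(w+\sigma\varepsilon\ell)=\frac{\varepsilon(2i-1)}{160}$$
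depends on $\sigma$. Also $\int(w+\sigma\varepsilon\ell)=0$, and nothing outside $\mathcal J$ depends on $\sigma$. The joint outcome laws therefore coincide.

At a price $q>0.7$, all sellers accept, and their delay probabilities are affine in $s$. The $\alpha$ term thus integrates to zero, so the two outcomes are independent. The seller's outcome law does not depend on $\sigma$. For $q\ge0.9$, neither does the buyer's.

For $q\in\mathcal J$, only the probabilities of buyer delays $0$ and $2$ differ between the instances. Each differs by $\frac\varepsilon4|\int_q^1w|\le\varepsilon^2$, and each is at least $1/40$. Bounding KL divergence by $\chi^2$ divergence gives at most $80\varepsilon^4$ per such round.

*Regret.* By (2) and the orthogonality properties of $\alpha$,
$$g_{f_\sigma}(q)=g_0(q)+\frac{\sigma\varepsilon}{20}\int_0^q\alpha .$$
Every price in $\mathcal J$ thus has gap at least $0.035$. At every price, the gaps in the two instances sum to at least $\varepsilon a/20$.

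Let $R_\pm$ be the two regrets. By the chain rule, the laws of the full interaction satisfy
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le 80\varepsilon^4R_+/0.035\le2300\,\varepsilon^4R_+ .$$
If $R_+<\varepsilon^{-4}/4600$, Pinsker's inequality bounds their total variation distance by $1/2$. In that case $R_++R_-\ge T\varepsilon a/40$. In either case, one regret is $\Omega(T^{4/5})$. ∎

### A.3 Proof of Lemma 1

Let $\Delta=f-f'$ and define
$$[u,v]_q=\int_0^q\!\!\int_q^1\Delta(s,b)\,u(s)v(b)\,db\,ds .$$
For fixed $q$, this form is continuous on $L^1[0,q]\times L^1[q,1]$. For fixed bounded $u,v$, it is continuous in $q$. Equality of the profiles gives
$$[u,v]_q=0\qquad\text{for all }q\in(0,1),\ u\in\mathcal U_q,\ v\in\mathcal V_q. \tag{3}$$

Fix $p\in(0,1)$. We have $g_\Delta(p)=[1,b-p]_p+[p-s,1]_p$. By reflection, it suffices to show that the first term vanishes.

Definition 1 implies that, at every price, the seller is complete or the buyer is mean-revealing. If the buyer is mean-revealing at $p$, then (3) applies directly.

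Otherwise the seller is complete at $p$. Let $r\ge p$ be the supremum of the prices at which the seller is complete. By restriction, the seller is complete at every $q<r$. Put $\chi=\mathbb 1_{[0,p]}$. The identity $(b-p)_+=\int_p^r\mathbb 1\{b\ge q\}\,dq+(b-r)_+$ yields
$$[1,b-p]_p=\int_p^r[\chi,1]_q\,dq+[\chi,b-r]_r .$$
The integral vanishes by (3). The last term is zero if $r=1$. If $r<1$, there are two cases.

- *The buyer is mean-revealing at $r$.* For $v\in\mathcal V$ and $q<r$, (3) gives $[\chi,v]_q=0$. Let $q\uparrow r$, and then approximate $b-r$ by elements of $\mathcal V$ in $L^1[r,1]$.
- *The seller is complete at $r$.* The buyer is mean-revealing at every $q>r$. Hence $[u,b-r]_q=0$ for all $u\in\mathcal U$ and such $q$. Let $q\downarrow r$, and then approximate $\chi$ by elements of $\mathcal U$ in $L^1[0,r]$.

In both cases $[\chi,b-r]_r=0$. Finally, $g_\Delta(0)=g_\Delta(1)=0$. ∎

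### A.4 Proof of Lemma 2

Suppose the claim fails. Then, along a subsequence of $n$, there are admissible $f_n$ and $(f_n',Q_n')$ with $\|g_{f_n}-g_{f_n'}\|_\infty$ bounded away from zero.

Pass to a further subsequence on which $f_n\to f$ and $f_n'\to f'$ in the weak-star topology of $L^\infty$. The limits are densities bounded by $m$. By Helly's selection theorem and diagonalization, we may also assume that $Q_n'(j|\cdot)\to Q'(j|\cdot)$ pointwise, for every $j$ and on both sides. This convergence holds in $L^1$ as well. Fatou's lemma gives $\sum_jQ'(j|\cdot)\le1$.

Weak-star convergence of the densities and $L^1$ convergence of the kernels imply that every profile entry converges. The entries are $2m$-Lipschitz in the price, and the grids become dense. Hence $(f,Q)$ and $(f',Q')$ have the same profile.

Write $f_B,f_B'$ for the buyer marginals. Differentiating the probability of $E_j^b(q)$ in $q$ gives
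$$f_B(b)\,Q_b(j|b)=f'_B(b)\,Q_b'(j|b)\qquad\text{for almost every }b .$$
Summing over $j$ shows that $f_B\le f_B'$. Both integrate to one, so they are equal. Therefore $Q_b'=Q_b$ almost everywhere on $\{f_B'>0\}$. The same argument applies to the seller.

It follows that $(f',Q)$ has the same profile as $(f,Q)$, so $g_f=g_{f'}$ by Lemma 1. But $g_{f_n}\to g_f$ and $g_{f_n'}\to g_{f'}$ pointwise, and uniformly by the common Lipschitz bound. This is a contradiction.

For the last assertion, take $Q_n'=Q$ throughout. Helly's theorem is then unnecessary. ∎

### A.5 Proof of Lemma 3

Each copy receives its outcome before its next turn. Given the history of earlier rounds, $X_t$ is independent of $z_t$ and has mean $\Sigma_n(f_t,Q)$.

Once $\lfloor T/(n+1)\rfloor\ge N_0$, summing (1) over the copies gives
$$\mathbb E\sum_z\Big\|\sum_{t:z_t=z}(X_t-z)\Big\|_\infty\le T/n^2 .$$
For each $z$, every coordinate of $\sum_{t:z_t=z}(X_t-\Sigma_n(f_t,Q))$ is a sum of martingale differences bounded by $n^2$. Its expected absolute value is at most $n^2\sqrt T$.

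The numbers of forecasts and coordinates depend only on $n$. These terms therefore total at most $T/n^2$ for large $T$. Linearity of $\Sigma_n$ in $f$ and the triangle inequality complete the proof. ∎

### A.6 Proof of Theorem 3

Choose an integer $m$ that bounds both $M$ and the variations of $Q$. Call a forecast $z$ *good* if $\|\Sigma_n(\bar f_z,Q)-z\|_\infty\le1/n$. By Lemma 3, the expected number of rounds whose forecast is not good is at most $2T/n$.

For a good $z$, the market $(\bar f_z,Q)\in\mathcal M_m$ is a candidate in Stage I. The selected market therefore lies in $\mathcal M_m$, and its vector $\Sigma_n$ is within $2/n$ of $\Sigma_n(\bar f_z,Q)$. For every $p$,
$$\sum_{t:z_t=z}\big(g_{f_t}(p)-g_{f_t}(p_n(z))\big)=N_z\big(g_{\bar f_z}(p)-g_{\bar f_z}(p_n(z))\big)\le2\omega_nN_z .$$
Probes cost at most $T/n$ in expectation. Hence
$$R_T\le T\,(2\omega_n+3/n).$$
Since $n\to\infty$ with $T$, Lemma 2 shows that this is $o(T)$.

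If $Q$ is known, replace $\mathcal M_m$ by $\{(f',Q):f'\le m\}$ and use the last assertion of Lemma 2. Necessity is Theorem 1. ∎

### A.7 Proof of Corollary 1

Suppose a bounded $\alpha$ annihilates every function $v\mapsto\Pr(D=j|v)$. Then it annihilates every tail $(1-h)^j$. The image of the signed measure $\alpha(v)\,dv$ under $1-h$ thus has all moments zero, so it vanishes by the Weierstrass theorem.

Strict monotonicity of $h$ now gives $\int_0^x\alpha=0$ for all $x$, so $\alpha=0$. By Hahn–Banach, the span is dense in $L^1[0,1]$. That side is therefore complete at every price.

Let an independent latency $N$ have smallest possible value $i_0$. Then
$$\Pr(D+N=i_0+j\mid v)=\sum_{l\le j}\Pr(N=i_0+j-l)\Pr(D=l\mid v).$$
This system is triangular with nonzero diagonal, so the span is unchanged. With or without latency, the kernel is stochastically monotone and hence regular. Apply Theorem 3. ∎

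### A.8 Proof of Theorem 4

Only Lemma 2 needs a new proof. By reflection, assume that $\mathcal V$ is dense. Take $m$ large enough to bound the variations and mean-delay integrals of $Q$, and extract limits as in A.4.

The mean-delay bound gives $\int_0^1\sum_{j\le N}Q'(j|x)\,dx\ge1-m/(N+1)$. The limit kernels therefore have total mass one almost everywhere.

Each kernel function, extended by zero to $\mathbb R$, has variation at most $m+2$. Shifting it by $y$ changes it by at most $(m+2)|y|$ in $L^1$. Profile entries are thus uniformly Lipschitz in the price, and the two limit profiles again coincide.

Summing the probabilities of $E_j^b(q)$ over $j$ gives $f_B=f_B'$. Let $\bar b$ be the top of the essential support of $f_B$. For every $j$ and every $q\in[0,\bar b]$,
$$\int_0^{\bar b-q}f_B(q+x)\,\big(Q_b(j|x)-Q_b'(j|x)\big)\,dx=0 .$$

We use the convolution theorem of Titchmarsh (1926). It states that if $u,v\in L^1[0,a]$ and $u*v=0$ on $[0,a]$, then $u$ and $v$ vanish almost everywhere on intervals $[0,a_1]$ and $[0,a_2]$, respectively, with $a_1+a_2\ge a$.

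Apply it with $a=\bar b$ and $u(y)=f_B(\bar b-y)$. The definition of $\bar b$ forces $a_1=0$. Hence $Q_b=Q_b'$ almost everywhere on $[0,\bar b]$.

Now sum the probabilities of $E_i^s(q)\cap E_j^b(q)$ over $i$. With $\Delta=f-f'$, we obtain
$$\int_q^1Q_b(j|b-q)\int_0^q\Delta(s,b)\,ds\,db=0\qquad\text{for all }j,q .$$
By density of $\mathcal V$, the inner integral vanishes for almost every $b>q$. Applying this to all rational $q$ shows that $\Delta=0$ almost everywhere on $\{s<b\}$. Thus $g_f=g_{f'}$. The end of A.4, and A.5–A.6, apply unchanged. ∎

### A.9 Proof of Lemma 4

Condition on the cell indices. The summands of $\widehat n_W$, and of each coordinate of $\widehat x_W$, are independent across rounds. They are bounded by $1/\lambda$ and have second moment at most $2/\lambda$.

By Bernstein's inequality, except with probability $2e^{-\Lambda}$, such a sum deviates from its mean by at most
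$$K^3\sqrt{8J\Lambda}+\tfrac83JK\Lambda\le6K^3\Lambda .$$
Here we used $T\le K^5$, $J\le\Lambda$ and $J\le K^2$.

Subtracting the two endpoints retains exactly the buyers in $I_{k_W}$. Discarding delays above $L$ changes the means by at most $(\mu/L)\,n_{W,k_W}\le\mu MK^2$.

There are at most $JT$ windows, two sides and $d+1$ sums per window and side. With probability at least $1-1/T$, we therefore have, for all $W$,
$$\|\widehat x_W-x_{W,k_W}\|_\infty\le\delta,\qquad|\widehat n_W-n_{W,k_W}|\le\delta .$$

The decoder assumption gives
$$|\langle\theta^\star,x_{W,k}\rangle-q_kn_{W,k}|\le(\zeta+1/K)\,MK^4 .$$
On the event above, $\theta^\star$ thus satisfies every constraint of Step 2. For $u=\theta_t-\theta^\star$ and every mature $W$, it follows that $|\langle u,\widehat x_W\rangle|\le2\tau$. Hence $|\langle u,x_{W,k_W}\rangle|\le2\tau+2H\delta\le3\tau$. ∎

### A.10 Proof of Lemma 5

The sets $C_t$ decrease, so $\rho_{t,k}$ is nonincreasing in $t$. It is also at most $2H$. Call a pair $(W,k)$ *heavy* if
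$$n_{W,k}\,\rho_{\min W,\,k}>3\tau\sqrt U .$$
Let $N_k$ count the windows that are heavy with $k$.

*Reduction to heavy pairs.* No pair at level $0$ is heavy, because there $n_{W,k}\le MK$, while $\tau\ge2HMK^2$.

Fix $k$. Start from the top window, and repeatedly replace each heavy window by its at most two children. This ends with a partition of $[T]$ into at most $1+N_k$ windows, none of them heavy. Therefore
$$\sum_t\pi_{t,k}\rho_{t,k}\le3\tau\sqrt U\,(1+N_k). \tag{4}$$

*Reduction to audited pairs.* Call $W$ a *hit* if $(W,k_W)$ is heavy. The set $C_{\min W}$ depends only on the cell indices of earlier windows, so it is independent of $k_W$. Hence
$$\mathbb E\sum_kN_k=K\cdot\mathbb E[\text{number of hits}]. \tag{5}$$

*Counting hits.* Fix a level, and consider its windows of one index parity. Each of them is mature when the next one starts. Suppose that $W_1,\dots,W_U$ are hits among them, in time order. A level has at most $K^3$ windows, so $U\le K^3$.

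Put $y_i=x_{W_i,k_{W_i}}/(3\tau)$, so that $\|y_i\|_\infty\le K^2/(6H)$. By the definition of $\rho_k$, we have $|\langle u,x_{W,k}\rangle|\ge n_{W,k}\rho_k(u)$. Each hit thus provides $u_i\in C_{\min W_i}$ with
$$|\langle u_i,y_i\rangle|>\sqrt U,\qquad|\langle u_i,y_l\rangle|\le1\ \ (l<i),\qquad\|u_i\|_2\le2H .$$

Let $V_i=(2H)^{-2}I+\sum_{l<i}y_ly_l^\top$. Then $u_i^\top V_iu_i\le i\le U$, and Cauchy–Schwarz gives $y_i^\top V_i^{-1}y_i>1$. Consequently $\det V_{i+1}>2\det V_i$. Bounding the determinant through the trace,
$$2^U<\frac{\det V_{U+1}}{\det V_1}\le\Big(1+\frac{UK^4}{9}\Big)^d\le K^{7d}\le2^U .$$
This is a contradiction. There are therefore at most $2UJ$ hits in total, and (4) and (5) prove the lemma. ∎

### A.11 Proof of Lemma 6

On $I_k$, the value $|\langle u,\bar\phi\rangle|$ is at most $\rho_k(u)$ plus the oscillation of $\langle u,\bar\phi\rangle$ over $I_k$. For $\|u\|_1\le2H$, these oscillations sum to at most $2H\Gamma$. Since $\pi_{t,k}\le M/K$, the event of Lemma 4 implies
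$$e_t^b\le\zeta+\frac{2HM\Gamma}K+\sum_k\pi_{t,k}\rho_{t,k}.$$
We always have $e_t^b\le2H$, so the failure event contributes at most $2H$ to the expected sum. Now apply Lemma 5, noting that
$$\tau K=12H\Lambda K^4+2H\mu MK^3+MK^4+M\zeta K^5 .$$
The seller's bound is identical. ∎

### A.12 Proof of Theorem 5

Let $\mathcal T$ be the set of rounds without an audit, and let $k_t$ be the arm chosen in round $t\in\mathcal T$. Condition on all valuations, delays, cell indices and audit coins. The decoders use audit rounds only, so both $\mathcal T$ and the whole table $(Y_t(k))$ are then fixed.

On a fixed table with $K$ arms, at most $N$ rounds and rewards in $[0,1]$, Exp3 tuned to $N$ has expected regret at most $3\sqrt{NK\ln K}$ (Auer et al., 2002, Corollary 3.2). Each of our $L+1$ copies plays at most $K^3$ rounds and receives its reward before its next turn. For every $k$,
$$\mathbb E\sum_{t\in\mathcal T}\big(Y_t(k)-Y_t(k_t)\big)\le12H(L+1)K^2\sqrt{\ln K}=\widetilde O(HK^4).$$

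Now remove this conditioning. The valuations and delays of round $t$ are independent of that round's decoders, audit coin and arm. Given the latter, the mean of $Y_t(k')$ differs from $g_{f_t}(q_{k'})$ by at most $e_t^b+e_t^s+4H\mu/L$, for every $k'$.

Audits cost at most $T/K$ in expectation, and discretization costs at most $2MT/K$. Altogether,
$$R_T\le\frac{(2M+1)T}K+\widetilde O(HK^4)+2\,\mathbb E\sum_t(e_t^b+e_t^s)+8H\mu K^3 .$$
By Lemma 6, this is $\widetilde O(\mathcal B)$. ∎

### A.13 Proof of Corollary 2

The first case is Theorem 1. Suppose $Q$ is revealing. With bounded delays, $\mathcal U$ and $\mathcal V$ are finite-dimensional, so neither side is complete at any price. Both sides must be mean-revealing at every price.

Use the indicators of the possible delays as features. The sets
$$\{\theta:\ \langle\theta,\bar\phi(b)\rangle=b\text{ for almost every }b\in[p,1]\}$$
are nonempty affine subspaces of a finite-dimensional space. They decrease as $p\downarrow0$, so they stabilize. The buyer therefore has a decoder with $\zeta=0$, and by reflection so does the seller.

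Run Algorithm 2 with $d=H=\mu=M=\lceil\ln T\rceil$, $\zeta=0$ and $\phi(D)=(\mathbb 1\{D=j\})_{j<d}$. The algorithm does not use $\Gamma$. For all large $T$ these parameters are valid, and Theorem 5 gives regret $\widetilde O(T^{4/5})$. ∎
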